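# A smooth and strictly convex Banach space with only trivial proximinal subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized decomposition theorem holds for a closed convex cone exactly when the cone is proximinal. We show that $c_0$, and more generally every infinite-dimensional real Banach space with a countable boundary, has a strictly convex $C^\infty$-smooth norm, arbitrarily close to the given one, with the following property: a proximinal convex cone containing an infinite-dimensional subspace is a hyperplane, a half-space or the whole space. In particular, every proximinal subspace is finite-dimensional or has codimension at most one. This extends Read's theorem from finite to arbitrary codimension. For each closed infinite-dimensional subspace of codimension at least two, the points having a best approximation in this norm form a meager set. Finally, we show that no such norm exists on a separable space containing a boundedly complete basic sequence.

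*Keywords:* Generalized decomposition theorem; Metric projection; Proximinal subspace; Proximinal cone; Duality mapping; Renorming

## 1. Introduction

Moreau's theorem [10] splits each element of a Hilbert space along a closed convex cone $K$ and its polar:

$$x=P_Kx+P_{K^0}x,\qquad \langle P_Kx,P_{K^0}x\rangle=0.$$

Alber [1] extended it to reflexive, strictly convex and smooth spaces. Wang and Wang [15] for subspaces, and Song and Cao [14, Theorem 3.2] for cones, replaced these hypotheses by the proximinality of $K$. In a smooth space with duality mapping $J$, their decomposition reads

$$x=k+v,\qquad k\in K,\quad Jv\in K^0,\quad \langle Jv,k\rangle=0. \tag{1}$$

How much of this theorem is available in every Banach space? Three kinds of subspaces are always proximinal: finite-dimensional subspaces, kernels of nonzero norm attaining functionals, and the whole space. We call them *trivial*. The question is whether an infinite-dimensional Banach space must have any others.

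Singer [13, Problem 2.1] asked whether there is always a proximinal subspace of codimension two. Read [11] renormed $c_0$ so that no subspace of finite codimension at least two is proximinal. Rmoutil [12] showed that the norm attaining functionals on Read's space contain no two-dimensional subspace. Kadets, López, Martín and Werner [8] constructed such norms on all separable spaces containing $c_0$. Martín [9] found a space on which no functional in the open segment between two independent norm attaining functionals attains its norm.

These results do not settle the case of infinite codimension. The norm given by [8] on $c_0\oplus\ell_2$, for instance, leaves the reflexive subspace $\ell_2$ proximinal. Moreover, the annihilator of a proximinal subspace $Y$ consists of norm attaining functionals only when $X/Y$ is reflexive, so the link with linear subspaces of norm attaining functionals is lost in general. To our knowledge, no infinite-dimensional space with only trivial proximinal subspaces was known.

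We construct one by renorming $c_0$, or any infinite-dimensional space with a countable boundary (Section 3). The norm is strictly convex and $C^\infty$-smooth, so reflexivity is the only hypothesis of Alber's theorem that fails. We then determine all its proximinal convex sets that contain an infinite-dimensional affine subspace (Section 4). The proper cones among them are hyperplanes and half-spaces, the two cases computed for reflexive spaces in [14, Theorems 4.1 and 4.2]. Section 5 gives a condition under which every equivalent norm has nontrivial proximinal subspaces.

The idea of adding a compact perturbation to a norm with few norm attaining functionals comes from [11] and [8]. The new ingredient is a convex function whose derivatives along any nondegenerate connected set annihilate only a finite-dimensional space.

## 2. Preliminaries

All spaces are real. For a smooth Banach space $X$ and $x\in X$, let $Jx$ be the unique functional with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. We write $Y^\perp$ for the annihilator of a subspace $Y$, and $K^0=\{f\in X^*:f\le0\text{ on }K\}$ for the polar of a cone $K$.

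Let $C$ be a nonempty closed convex set and $d_C$ its distance function. The set $C$ is *proximinal* if every $x\in X$ has a nearest point in $C$. In a strictly convex space there is at most one such point, denoted by $P_Cx$. The following characterization is classical [2].

**Lemma 2.1.** *Let $X$ be smooth. A point $c\in C$ is nearest to $x$ if and only if $J(x-c)$ attains its supremum over $C$ at $c$.*

Thus, for a closed convex cone $K$, (1) holds if and only if $k$ is a nearest point to $x$ in $K$.

A topological space is *totally disconnected* if it has no connected subset with more than one point. Compact totally disconnected metric spaces are zero-dimensional, so the sum theorem of dimension theory [7, Chapter II] gives the next lemma.

**Lemma 2.2.** *In a separable metric space, a countable union of compact totally disconnected sets is totally disconnected.*

A *countable boundary* of $(X,\|\cdot\|_0)$ is a sequence $(b_i)$ in $X^*$ such that

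$$\|x\|_0=\max_i|b_i(x)|\qquad\text{for every }x\in X,$$

the maximum being attained. The space $c_0$, the spaces $C(\Omega)$ with $\Omega$ countable and compact, and their closed subspaces have countable boundaries.

A norm is *$C^\infty$-smooth* if it is infinitely Fréchet differentiable away from the origin. The following construction is known (see Hájek [6]); we include its proof.

**Lemma 2.3.** *Let $(b_i)$ be a countable boundary of $(X,\|\cdot\|_0)$ and let $0<\varepsilon<1$. There is a $C^\infty$-smooth norm $p$ such that*

$$\|x\|_0\le p(x)\le(1-\varepsilon)^{-1}\|x\|_0$$

*and, for each $x\ne0$, the derivative $p'(x)$ is a finite linear combination of the $b_i$.*

**Proof.** Choose even convex $C^\infty$ functions $\chi_i:\mathbb R\to[0,\infty)$ that vanish on $[-1+\varepsilon/i,\,1-\varepsilon/i]$ and satisfy $\chi_i(1)=2$. Put

$$\Theta(x)=\sum_i\chi_i(b_i(x)).$$

This function is even, convex and lower semicontinuous. It vanishes when $\|x\|_0\le1-\varepsilon$, and it is at least $2$ when $\|x\|_0\ge1$. Hence $\{\Theta\le1\}$ lies in the open unit ball of $\|\cdot\|_0$, and it is the closed unit ball of a norm $p$ with the stated bounds.

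On each ball $\{\|x\|_0<r\}$ with $r<1$, only finitely many terms of $\Theta$ are nonzero. Consequently the unit sphere of $p$ is $\{\Theta=1\}$, and convexity gives $\langle\Theta'(u),u\rangle\ge1$ there. By the implicit function theorem, $p$ is $C^\infty$-smooth and $p'(u)$ is a multiple of $\Theta'(u)$ on the sphere. $\square$

## 3. The renorming theorem

Let $Q=[-1,1]^{\mathbb N}$ be the unit ball of $\ell_\infty$. We always give $Q$ the product topology, which is compact and metrizable. The unit vectors of $\ell_1$ are denoted by $e_n$.

**Lemma 3.1.** *There is an even convex $1$-Lipschitz $C^\infty$ function $F:\ell_\infty\to[0,\infty)$, with $F(0)=0$ and derivatives in $\ell_1$, which has the following properties.*

(i) *The maps $F:Q\to\mathbb R$ and $F':Q\to\ell_1$ are continuous.*

(ii) *$F$ is strictly convex on $Q$.*

(iii) *For every connected set $\Lambda\subset Q$ with more than one point there is $N\in\mathbb N$ such that the conditions*

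$$\eta_1=\dots=\eta_N=0,\qquad \langle F'(\xi),\eta\rangle=0\quad\text{for all }\xi\in\Lambda \tag{2}$$

*on $\eta\in\ell_\infty$ imply $\eta=0$.*

**Proof.** Enumerate $\mathbb N\times(\mathbb Q\cap(0,1))$ as $(m_k,q_k)_{k\ge1}$, with $m_k\le k$. Fix a nondecreasing $C^\infty$ function $\sigma$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. For $1\le k<n$, put

$$h_{k,n}(t)=\int_0^{|t|}\sigma\bigl(4^n(r-q_k)\bigr)\,dr,\qquad a_{k,n}=e_{m_k}+4^{-n}e_n,$$

and define

$$F(\xi)=\sum_{1\le k<n}2^{-kn^2}\,h_{k,n}\bigl(\langle a_{k,n},\xi\rangle\bigr).$$

Each $h_{k,n}$ is even, convex, $1$-Lipschitz and $C^\infty$, and it vanishes near $0$. Its $j$th derivative, $j\ge1$, is bounded by $C_j4^{nj}$. Hence the series and all its differentiated series converge uniformly on bounded sets. Since $\sum2^{-kn^2}\|a_{k,n}\|_1<1$, the function $F$ is $1$-Lipschitz. Its derivative is

$$F'(\xi)=\sum_{1\le k<n}2^{-kn^2}s_{k,n}(\xi)\,a_{k,n},\qquad s_{k,n}(\xi)=h_{k,n}'\bigl(\langle a_{k,n},\xi\rangle\bigr)\in[-1,1].$$

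Each term depends on two coordinates, so uniform convergence gives (i). For $\xi\in Q$, the definition of $\sigma$ yields

$$s_{k,n}(\xi)=\begin{cases}0&\text{if }|\xi_{m_k}|\le q_k+4^{-n},\\ \operatorname{sgn}\xi_{m_k}&\text{if }|\xi_{m_k}|\ge q_k+4^{1-n}.\end{cases} \tag{3}$$

Let $\Lambda\subset Q$ be connected and have more than one point. Each set

$$I_k=\{\xi_{m_k}:\xi\in\Lambda\}$$

is an interval. Call $k$ *active* if $I_k$ or $-I_k$ contains $(q_k,q_k+\tau)$ for some $\tau>0$. Active indices exist, because some coordinate projection of $\Lambda$ has a nonzero rational number in its interior.

If $\Lambda$ is a segment and $k$ is active, then (3) shows that $s_{k,n}$ is nonconstant on $\Lambda$ for large $n$. The corresponding convex term of $F$ is therefore not affine on $\Lambda$, and neither is $F$. This proves (ii).

For (iii), let $k$ be the least active index. If $l<k$, then the intervals $I_l$ and $-I_l$ both miss $(q_l,q_l+\tau)$ for small $\tau$. We can therefore choose $N\ge\max\{k,3\}$ and a sign $\omega$ such that

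- $\omega t\in I_k$ whenever $q_k<t\le q_k+4^{-N}$;
- for each $l<k$, the interval $I_l$ lies in one of the three sets
$$(-\infty,-q_l-4^{-N}],\qquad[-q_l,q_l],\qquad[q_l+4^{-N},\infty).$$

By (3), the function $s_{l,n}$ is constant on $\Lambda$ whenever $l<k$ and $n>N$.

Suppose that $\eta$ satisfies (2). Set

$$\mu_n=2^{-kn^2}4^{-n},\qquad M=\sup_n\mu_n|\eta_n|<\infty.$$

For $l<n$ we have $m_l<n$, and the sequence $(\mu_n)$ decreases. Hence

$$\langle a_{l,n},\eta\rangle=0\quad(n\le N),\qquad |\langle a_{l,n},\eta\rangle|\le 2M/\mu_n\quad(n>N). \tag{4}$$

Fix $j>N$ and choose $\xi,\xi'\in\Lambda$ with

$$\xi_{m_k}=\omega(q_k+4^{1-j}),\qquad \xi'_{m_k}=\omega(q_k+4^{-j}).$$

From (2) and (4),

$$0=\langle F'(\xi)-F'(\xi'),\eta\rangle=\sum_{n>N}\sum_{l<n}2^{-ln^2}\bigl(s_{l,n}(\xi)-s_{l,n}(\xi')\bigr)\langle a_{l,n},\eta\rangle.$$

The terms with $l<k$ vanish. For $l=k$, formula (3) shows that $s_{k,n}(\xi)$ and $s_{k,n}(\xi')$ both equal $0$ if $n<j$, and both equal $\omega$ if $n>j$. For $n=j$ they equal $\omega$ and $0$, respectively. Since $\eta_{m_k}=0$, the terms with $l=k$ add up to $\omega\mu_j\eta_j$.

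Estimating the terms with $l>k$ by (4), we obtain

$$\mu_j|\eta_j|\le\sum_{n>N}\frac{4M}{\mu_n}\sum_{l>k}2^{-ln^2}\le8M\sum_{n\ge4}2^{2n-n^2}\le\frac M{16}.$$

This holds for all $j>N$, while $\eta_j=0$ for $j\le N$. Thus $M\le M/16$, and $\eta=0$. $\square$

**Theorem 3.1.** *Let $(X,\|\cdot\|_0)$ be an infinite-dimensional Banach space with a countable boundary $(b_i)$, and let $0<\varepsilon<1$. Define the injective operator $T:X\to\ell_\infty$ by $Tx=(b_i(x))_i$. There is a strictly convex $C^\infty$-smooth norm on $X$ such that*

$$\|x\|_0\le\|x\|\le\frac{1+\varepsilon}{1-\varepsilon}\,\|x\|_0$$

*and the following hold.*

(R) *If $\|u_j\|=\|v_j\|=1$ and $\|u_j+v_j\|\to2$, then $Tu_j-Tv_j\to0$ coordinatewise.*

(D) *For every infinite-dimensional subspace $Y\subset X$ there are compact totally disconnected sets $Z_1,Z_2,\ldots\subset Q$ such that*

$$\|u\|=1,\quad Ju\in Y^\perp\quad\Longrightarrow\quad Tu\in\bigcup_iZ_i.$$

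**Proof.** Take $p$ from Lemma 2.3 and $F$ from Lemma 3.1, and put

$$\Phi(x)=p(x)+\varepsilon F(Tx).$$

This function is even, convex and Lipschitz, and $p\le\Phi\le(1+\varepsilon)p$. Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le1\}$. It satisfies the stated bounds, and $T$ maps its unit ball into $Q$.

The unit sphere is $\{\Phi=1\}$, and $\langle\Phi'(u),u\rangle\ge1$ there. The implicit function theorem shows that the norm is $C^\infty$-smooth and that

$$Ju=\frac{\Phi'(u)}{\langle\Phi'(u),u\rangle}\qquad(\|u\|=1). \tag{5}$$

Suppose that (R) fails. After passing to a subsequence, $Tu_j\to\xi$ and $Tv_j\to\xi'$ in $Q$, with $\xi\ne\xi'$. Put $w_j=(u_j+v_j)/2$. The convexity of $p$ and Lemma 3.1(i), (ii) give

$$\limsup_j\Phi(w_j)\le1-\varepsilon\left(\frac{F(\xi)+F(\xi')}2-F\Bigl(\frac{\xi+\xi'}2\Bigr)\right)<1.$$

But $\|w_j\|\to1$, and $\Phi$ is Lipschitz and equals $1$ on the sphere, so $\Phi(w_j)\to1$. This contradiction proves (R). Applying (R) to constant sequences gives strict convexity.

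For (D), define

$$Y_i=Y\cap\ker b_1\cap\dots\cap\ker b_i,\qquad Z_i=\{\xi\in Q:\langle F'(\xi),Ty\rangle=0\text{ for all }y\in Y_i\}.$$

The set $Z_i$ is compact by Lemma 3.1(i). The space $T(Y_i)$ is infinite-dimensional, so for every $N$ it contains a nonzero vector whose first $N$ coordinates vanish. By Lemma 3.1(iii), $Z_i$ is totally disconnected.

Finally, let $\|u\|=1$ and $Ju\in Y^\perp$. Choose $i$ with $p'(u)\in\operatorname{span}\{b_1,\dots,b_i\}$. For $y\in Y_i$, formula (5) gives

$$0=\langle\Phi'(u),y\rangle=\varepsilon\langle F'(Tu),Ty\rangle.$$

Hence $Tu\in Z_i$. $\square$

**Remark.** A separable polyhedral space has a countable boundary [4], and every equivalent norm on it can be approximated by polyhedral norms [3]. On such a space, in particular on $c_0$, the norms given by Theorem 3.1 are therefore dense among all equivalent norms.

## 4. The metric projection and the generalized decomposition

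Properties (R) and (D) pass to closed subspaces, since the duality mapping of a subspace is obtained by restricting functionals. *In Lemma 4.1 and in the theorems and corollaries of this section, $X$ is a space renormed as in Theorem 3.1, or a closed subspace of such a space.*

The first step is that the direction of best approximation extends continuously, through $T$, to points that have no best approximation.

**Lemma 4.1.** *Let $C\subset X$ be nonempty, closed and convex. There is a continuous map $\rho:X\setminus C\to Q$ such that*

$$\rho(x)=T\left(\frac{x-P_Cx}{d_C(x)}\right)\qquad\text{whenever }P_Cx\text{ exists}. \tag{6}$$

*If $C$ contains a translate of an infinite-dimensional subspace $Y$, then all the values in (6) belong to the set $\bigcup_iZ_i$ given by* (D).

**Proof.** Fix $x\notin C$ and put $d=d_C(x)$. Call a sequence of unit vectors *approximating* if it has the form

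$$u_j=\frac{x_j-c_j}{\|x_j-c_j\|},\qquad x_j\to x,\quad c_j\in C,\quad\|x_j-c_j\|\to d.$$

Then $u_j-(x-c_j)/d\to0$. If $(u_j')$ is another approximating sequence, with points $c_j'\in C$, convexity gives

$$\liminf_j\|u_j+u_j'\|=\liminf_j\frac2d\left\|x-\frac{c_j+c_j'}2\right\|\ge2.$$

By (R), $Tu_j-Tu_j'\to0$ coordinatewise. Subsequences of approximating sequences are approximating, and $Q$ is compact. It follows that all the sequences $(Tu_j)$ converge to the same point, which we call $\rho(x)$. A constant approximating sequence gives (6).

Let $x_j\to x$ in $X\setminus C$, and fix a metric on $Q$. Choose $c_j\in C$ such that $\|x_j-c_j\|\le d_C(x_j)+1/j$ and the corresponding $Tu_j$ is within $1/j$ of $\rho(x_j)$. Then $(u_j)$ is approximating for $x$, so $\rho(x_j)\to\rho(x)$.

Finally, suppose that $P_Cx$ exists and put $u=(x-P_Cx)/d$. By Lemma 2.1, $Ju$ is bounded above on $C$. If $C$ contains a translate of $Y$, then $Ju\in Y^\perp$, and (D) applies. $\square$

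**Theorem 4.1.** *Let $C\ne X$ be a closed convex subset of $X$ containing an infinite-dimensional affine subspace. Then $C$ is proximinal if and only if*

$$C=\{x\in X:f(x)\in I\},$$

*where $f=Ju$ for a unit vector $u$, and $I$ is a closed interval, possibly degenerate or unbounded. In that case*

$$P_Cx=x-\bigl(f(x)-P_I(f(x))\bigr)u. \tag{7}$$

**Proof.** If $C$ has this form, the right side of (7) belongs to $C$. It is a nearest point because $\|x-c\|\ge|f(x)-f(c)|$ for every $c\in C$.

Conversely, let $C$ be proximinal and let $W$ be a component of $X\setminus C$. By Lemma 4.1, $\rho(W)$ is a connected subset of $\bigcup_iZ_i$. By Lemma 2.2 it is a single point. Since $T$ is injective, there is a unit vector $u$ such that

$$x-P_Cx=d_C(x)\,u\qquad\text{for all }x\in W.$$

Put $f=Ju$ and $\alpha=\sup_Cf$. For $x\in W$, Lemma 2.1 gives $f(P_Cx)=\alpha$, and so

$$f(x)=\alpha+d_C(x)>\alpha. \tag{8}$$

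Thus $W\subset\{f>\alpha\}\subset X\setminus C$. Since $W$ is a component, $W=\{f>\alpha\}$.

Every component of $X\setminus C$ is therefore an open half-space. Two open half-spaces can be disjoint only if their defining functionals are negative multiples of each other. Hence there are at most two components, and $C=f^{-1}(I)$ for a closed interval $I$. $\square$

**Theorem 4.2.** *Let $C$ be a closed convex subset of $X$ containing an infinite-dimensional affine subspace. Suppose that $C$ contains no nonempty relatively open subset of any of its supporting hyperplanes. Then the set $E$ of points of $X\setminus C$ that have a nearest point in $C$ is meager.*

**Proof.** By Lemma 4.1, $E$ is the union of the sets $E_i=E\cap\rho^{-1}(Z_i)$. If $E$ is not meager, there are an index $i$ and an open ball $W\subset X\setminus C$ in which $E_i\cap W$ is dense. Since $\rho$ is continuous and $Z_i$ is closed, $\rho(W)\subset Z_i$. Hence $\rho$ is constant on $W$.

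There is then a unit vector $u$ with $x-P_Cx=d_C(x)u$ for all $x\in E_i\cap W$. Put $f=Ju$ and $\alpha=\sup_Cf$. As in (8),

$$x-(f(x)-\alpha)u=P_Cx\in C\qquad(x\in E_i\cap W).$$

The left side is a continuous open map of $X$ onto the supporting hyperplane $\{f=\alpha\}$. By density it maps all of $W$ into $C$, contrary to the hypothesis. $\square$

**Corollary 4.1.** (i) *Let $K\subset X$ be a closed convex cone containing an infinite-dimensional subspace. Every $x\in X$ has a decomposition (1) if and only if $K$ is $X$, $\ker f$ or $\{f\le0\}$ for a nonzero norm attaining functional $f$.*

(ii) *Every proximinal subspace of $X$ is trivial.*

(iii) *If $Y\subset X$ is a closed infinite-dimensional subspace of codimension at least two, then the points having a decomposition (1) with $K=Y$ form a meager set.*

**Proof.** Parts (i) and (ii) follow from Theorem 4.1 and Lemma 2.1. In (iii), $Y$ is nowhere dense and contains no nonempty relatively open subset of a hyperplane, so Theorem 4.2 applies. $\square$

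**Corollary 4.2.** (i) *If a bounded operator from $X$ into a Banach space has infinite-dimensional kernel and rank at least two, then the image of the closed unit ball is not closed.*

(ii) *$X$ contains no infinite monotone basic sequence.*

(iii) *For every infinite-dimensional subspace $Y\subset X$, the norm attaining functionals of norm one in $Y^\perp$ form a totally disconnected set in the norm topology.*

**Proof.** (i) Suppose that the operator $A$ maps the closed unit ball $B$ onto a closed set. If $d_{\ker A}(x)=1$, then $Ax\in\overline{A(B)}$, so $Ax=Ab$ for some $b\in B$. The point $x-b$ is nearest to $x$ in $\ker A$. By homogeneity $\ker A$ is proximinal, contrary to Corollary 4.1(ii).

(ii) On the closed span of a monotone basic sequence, the projection onto the first two vectors has norm one. It maps the closed unit ball onto the closed unit ball of its range. This contradicts (i), applied to that span.

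(iii) Let $u_f$ be the unique unit vector at which such a functional $f$ takes the value $1$. If $f_j\to f$, then $\|u_{f_j}+u_f\|\to2$. By (R), the map $f\mapsto Tu_f$ is continuous, and by smoothness it is injective. Its range is totally disconnected by (D) and Lemma 2.2. $\square$

Part (iii) implies that the norm attaining functionals contain no segment with linearly independent endpoints. Martín's space [9] has this property in the stronger form described in the Introduction.

The hypothesis on $K$ in Corollary 4.1(i) cannot be weakened to containing a subspace of large finite dimension.

**Example 1.** Let $L$ be a finite-dimensional subspace of any infinite-dimensional Banach space, and choose $x_0$ with $d_L(x_0)>1$. Consider the convex cone

$$K=\{x:\|x-tx_0-l\|\le t\text{ for some }t\ge0,\ l\in L\}.$$

For each $x$, the function $(t,l)\mapsto\|x-tx_0-l\|-t$ is continuous and coercive on $[0,\infty)\times L$, so it attains its minimum. Since closed balls are proximinal, $K$ is proximinal. A norm-one functional $f\in L^\perp$ with $f(x_0)>1$ is positive on $K\setminus L$. Thus the largest subspace contained in $K$ is $L$.

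## 5. A sufficient condition for the existence of nontrivial decompositions

Some assumption on the space is needed in Theorem 3.1, since reflexive subspaces are proximinal for every equivalent norm. The following elementary argument gives an obstruction that also applies to $\ell_1$. Recall that a basic sequence $(z_n)$ is *boundedly complete* if every series $\sum t_nz_n$ with bounded partial sums converges.

**Theorem 5.1.** *Let $X$ be a separable Banach space containing a boundedly complete basic sequence. Then, for every equivalent norm, $X$ has a proximinal subspace of infinite dimension and infinite codimension.*

**Proof.** Fix the norm, and choose $(g_i)\subset X^*$ with $\|x\|=\sup_i|g_i(x)|$ for all $x$. Let $(z_n)$ be a boundedly complete basic sequence. Choose successive nonzero blocks $y_k$ of $(z_{2n})$ such that

$$g_i(y_k)=0\qquad(i<k).$$

The sequence $(y_k)$ is boundedly complete, and its closed span $Y$ has infinite dimension and codimension. Each $g_i|_Y$ is a finite linear combination of the coordinate functionals of $(y_k)$.

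Let $x\in X$, and take $w_j\in Y$ with $\|x-w_j\|\to d_Y(x)$. The sequence $(w_j)$ is bounded. After passing to a subsequence, its $k$th coordinates converge to a number $t_k$ for every $k$. The partial sums of $\sum t_ky_k$ are bounded, so the series converges to some $w\in Y$. For every $i$,

$$|g_i(x-w)|=\lim_j|g_i(x-w_j)|\le d_Y(x).$$

Hence $w$ is a nearest point to $x$. $\square$

**Corollary 5.1.** (i) *Every separable infinite-dimensional Banach space with the Radon–Nikodým property has a proximinal subspace of infinite dimension and codimension.*

(ii) *Let $\Omega$ be an infinite compact metric space. Then $C(\Omega)$ has an equivalent norm with only trivial proximinal subspaces if and only if $\Omega$ is countable.*

**Proof.** A space as in (i) contains a boundedly complete basic sequence [5], so Theorem 5.1 applies. If $\Omega$ is countable, the point evaluations form a countable boundary, and Corollary 4.1(ii) applies. If $\Omega$ is uncountable, then $C(\Omega)$ contains a copy of every separable Banach space, in particular of $\ell_1$, and Theorem 5.1 applies. $\square$

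**Remark.** We do not know whether every separable Banach space without boundedly complete basic sequences has an equivalent norm with only trivial proximinal subspaces.
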